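# The flattest path of the refined Weissman estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined Weissman estimator of Allouche, El Methni and Girard involves two intermediate sequences. Their ratio is computed from an external estimate of the second-order parameter, and their common scale is chosen by looking for a stretch of the sample path with small empirical variance. We ask whether this variance criterion can choose both sequences on its own. The answer is positive for Hall-Welsh distributions whose remainder is regularly varying of higher order, and for quantile orders between a negative power of $n$ and $1/n$. The flattest path then achieves the rate that the estimator would have with the true second-order parameter and the best intermediate sequence. This rate is polynomially faster than the best rate of the Weissman estimator. A weighted version removes a remaining logarithmic loss and, for smooth tails with a power remainder, matches a local lower bound. We also obtain the limiting distributions, an estimator of the second-order parameter and pointwise asymptotic confidence intervals. In contrast, the original bisection algorithm returns a nearly fixed fraction of its search range, whatever the data.

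**Key words:** extreme quantile, bias reduction, sample path stability, threshold selection, third-order condition.

**Mathematics Subject Classification:** 60G70, 62G32, 62G20.

## 1 Introduction

Return levels and Values at Risk often lie beyond the largest of the $n$ available observations. For heavy tails, the Weissman estimator [19] reaches them by extrapolating from the $(k+1)$th largest observation, with a slope given by the Hill estimator [16]. Its accuracy depends on $k$ and on a second-order parameter $\rho<0$. With the best $k$, its relative error is of order $n^{-|\rho|/(1+2|\rho|)}$, multiplied by the logarithm of the extrapolation factor.

Many data-driven choices of $k$ attain this exponent, see [5, 6, 13, 15, 17] for the tail-index and [7] for quantiles. Bias reduced estimators such as [12] can go further, but they need estimates of the second-order parameters, and the best numbers of order statistics then depend on unknown third-order quantities. A bootstrap choice built on such preliminary estimates is proposed in [10]. Recently, Zhou [20] obtained uniformly valid confidence sets for the tail-index at nearly the third-order rate, when a range for $\rho$ and a lower bound on the third-order exponent are supplied.

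In practice, $k$ is often read off a stable part of a plot. Gomes and co-authors also use stability to select tuning parameters of bias reduced estimators [9, 12]. Bladt, Albrecher and Beirlant [4] relate the minimiser of the *expected* empirical variance of trimmed Hill paths to the optimal $k$. We know of no earlier proof that a stability rule attains a third-order rate.

The refined Weissman estimator of Allouche, El Methni and Girard [1] uses $k$ order statistics for the anchor point and $k'<k$ for the slope. The ratio $k'/k$ is computed from an estimate of $\rho$ so that the two biases cancel. Then $k$ is selected by an algorithm designed to find the region of smallest variance. These two steps are closely related, since the correct ratio is the one that removes the main trend of the path. This suggests the following question: *can the variance criterion select both sequences, with no estimate of $\rho$?*

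A flat path is not necessarily accurate. Its bias could be large and nearly constant, and among many candidate paths the noise could be offset by an adjustable trend. We show that, under a third-order condition and for polynomially small quantile orders, neither phenomenon affects the rate. The rule and its asymptotic properties are presented in Section 2. Section 3 shows that the algorithm of [1] behaves very differently. Limitations are discussed in Section 4, and the proofs are collected in the Appendix.

## 2 Selecting both sequences with one criterion

### 2.1 Statistical framework

Consider the order statistics $X_{1,n}\le\dots\le X_{n,n}$ of an i.i.d. sample from a distribution $F$ with tail quantile function $U$. We assume that, for small $u>0$,

$$\log U(1/u)=c_0-\gamma\log u-g(u),\qquad g(u)=\frac{\beta\gamma}{r}\,u^r+h(u),\tag{1}$$

where $\gamma>0$, $\beta\neq0$, $r=-\rho>0$, the function $h$ has constant sign near zero, and $|h|$ is regularly varying at zero with index $s>r$. This is the Hall-Welsh class [15] with a third-order condition. None of $\gamma,\beta,r,s,h$ is known. The target is $q(\alpha_n)=U(1/\alpha_n)$, where

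$$n^{-a}\le\alpha_n\le 1/n\quad\text{for some } a\ge1.\tag{2}$$

Let $\mathrm H(k)=k^{-1}\sum_{i=1}^k\log(X_{n-i+1,n}/X_{n-k,n})$ be the Hill estimator, and put

$$L_k=\log\frac{k}{n\alpha_n},\qquad p(x,L)=\frac{1+x}{x}\cdot\frac{1-e^{-xL}}{L}.$$

Each trial value $x>0$ of $r$ defines a path

$$k\mapsto\hat q(x,k)=X_{n-k,n}\exp\Big\{L_k\big[\,w\,\mathrm H(\lfloor\tau k\rfloor)+(1-w)\,\mathrm H(k)\big]\Big\},$$

where $w=w(x,L_k)$ and $\tau=\tau(x,L_k)$ solve $w\tau^x+1-w=p(x,L_k)$. When $x=r$, this equation says that the leading bias of the slope cancels the extrapolation bias. We study two solutions:

$$\text{RW:}\quad w=1,\ \ \tau=p(x,L)^{1/x};\qquad\qquad\text{WRW:}\quad w=\frac{1-p(x,L)}{1-2^{-x}},\ \ \tau=\frac12 .$$

The first is the refined Weissman estimator, see [1, Equation (14)]. The second is a weighted version, which obtains the same cancellation from two Hill estimators, in the manner of the generalized jackknife [11].

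Let $S(x,m)$ be the empirical standard deviation of $\{\log\hat q(x,k),\ m\le k<2m\}$. Fix any sequence $\Lambda_n\to\infty$ with $\Lambda_n=o(\log\log n)$, and consider the range

$$1/\Lambda_n\le x\le\Lambda_n,\qquad e^{\sqrt{\log n}}\le m\le n/\log n.\tag{3}$$

The *candidates* are the pairs in (3) such that $x$ is a multiple of $n^{-1/2}$ and $m$ is a power of two. The *flattest path estimator* is

$$\hat q_n^{\,\flat}=\hat q(\hat x,\hat m),\qquad\text{where }(\hat x,\hat m)\text{ minimises } S \text{ over the candidates}.\tag{4}$$

### 2.2 Asymptotic analysis

The size of the noise in $\log\hat q(x,m)$ is

$$\sigma(x,m)=\frac{w(x,L_m)\,L_m}{\sqrt{m\,\tau(x,L_m)}},$$

and the bias that remains when $x=r$ is

$$B(m)=-h(m/n)\ \text{ for RW},\qquad B(m)=\frac{s}{1+s}\cdot\frac{2^{-s}-2^{-r}}{1-2^{-r}}\,L_m\,h(m/n)\ \text{ for WRW}.$$

They are balanced by any sequence $(m_n)$ of powers of two such that

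$$m_nh^2(m_n/n)\asymp(\log n)^{2+1/r}\ \text{ for RW},\qquad m_nh^2(m_n/n)\asymp1\ \text{ for WRW}.$$

Such a sequence exists by regular variation, and $m_n=n^{2s/(1+2s)+o(1)}$. Set $\delta_n=\sigma(r,m_n)$, so that $\delta_n\asymp|B(m_n)|$ and $\delta_n=n^{-s/(1+2s)+o(1)}$. Our main result is that rule (4) finds this balance.

**Theorem 1.** *Assume (1) and (2). The following hold for both RW and WRW.*

(i) *$\hat q_n^{\,\flat}/q(\alpha_n)-1=O_P(\delta_n)$.*

(ii) *$\log(\hat m/m_n)=O_P(1)$ and $\hat x-r=O_P\big((n/m_n)^r|h(m_n/n)|\big)$.*

(iii) *Knowing $\rho$ does not improve the rate: for every deterministic sequence of integers $k_n\in[e^{\sqrt{\log n}},n/\log n]$, one has $\delta_n/|\hat q(r,k_n)/q(\alpha_n)-1|=O_P(1)$.*

Since $s>r$, the rate $\delta_n$ is polynomially faster than that of the Weissman estimator and that of [1, Corollary 3]. Adaptation to $r$, $s$ and the slowly varying part of $h$ costs only a factor that is bounded in probability. If $h(u)\sim h_0u^s$ with $h_0\ne0$, then

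$$\delta_n\asymp n^{-\frac{s}{1+2s}}(\log n)^{1+\frac{s-r}{r(1+2s)}}\ \text{ for RW},\qquad\delta_n\asymp n^{-\frac{s}{1+2s}}\log n\ \text{ for WRW}.\tag{5}$$

The extra logarithmic factor for RW arises because its slope uses a vanishing proportion of the $k$ largest observations.

Statement (ii) shows that $-\hat x$ estimates $\rho$. For WRW and $h(u)\sim h_0u^s$, its error is $O_P(n^{-(s-r)/(1+2s)})$. This is the usual rate $k^{-1/2}(n/k)^r$ of estimators of $\rho$ [8], evaluated at the unknown level $k=m_n$.

A perturbation argument in the spirit of [14] shows that the rate of WRW in (5) cannot be improved locally.

**Proposition 1.** *Assume (1) and (2) with $h(u)\sim h_0u^s$. Suppose that $Q(y)=\log U(e^y)$ is twice differentiable for large $y$, with $Q'(y)\to\gamma$ and $Q''$ bounded. For every $\epsilon>0$, there are distributions $F_n$ satisfying (1), with the same $r$, $s$ and $\beta\gamma$ and with remainders $h_n$ such that $|h_n(u)-h(u)|\le\epsilon u^s$, for which the following holds. No estimator of $q(\alpha_n)$ has relative error $o_P(n^{-s/(1+2s)}\log n)$ under both $F$ and $F_n$, whereas the flattest WRW path has relative error $O_P(n^{-s/(1+2s)}\log n)$ under both.*

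To describe the limiting distribution, put $\lambda_n=B(m_n)/(\gamma\delta_n)$. This sequence stays in a compact subset of $\mathbb R\setminus\{0\}$, but it may oscillate because $m_n$ is a power of two. Let $W$ be a standard Brownian motion, let $v_0=0$ for RW and $v_0=2^{-r}$ for WRW, and define

$$G(t)=\frac{W(t)}{t}-v_0\frac{W(2t)}{2t}+\lambda t^s,\qquad t>0.$$

For $j\in\mathbb Z$, let $\mathrm{sd}_j$ denote the standard deviation of a function under the uniform distribution on $[2^j,2^{j+1}]$. Let $S_j$ be the minimum of $b\mapsto\mathrm{sd}_j(G(t)+bt^r)$ and $b_j$ its minimiser.

**Theorem 2.** *Assume (1) and (2), and consider RW or WRW along a subsequence on which $\lambda_n\to\lambda$. Almost surely, $j\mapsto S_j$ has a unique minimiser $J$. Moreover,*

$$\left(\frac{\hat m}{m_n},\ \frac1{\gamma\delta_n}\Big(\frac{\hat q_n^{\,\flat}}{q(\alpha_n)}-1\Big)\right)\xrightarrow{d}\Big(2^J,\ G(2^J)+b_J2^{Jr}\Big).$$

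The limit involves the selection step, so the Gaussian intervals derived for a deterministic $k$ are not justified at $\hat m$. They become valid after moving to the left along the selected path by an arbitrarily slowly growing factor.

**Corollary 1.** *Assume (1) and (2). Let $z_n\to\infty$ with $z_n\le\log n$, and put $\tilde k=\lfloor\hat m/z_n\rfloor$, $\hat\sigma=\sigma(\hat x,\tilde k)$ and $\hat v=1-1/w(\hat x,L_{\tilde k})$. For both RW and WRW, $\hat\sigma=O_P(\sqrt{z_n}\,\delta_n)$ and*

$$\frac{\hat q(\hat x,\tilde k)/q(\alpha_n)-1}{\mathrm H(\tilde k)\,\hat\sigma\,\sqrt{1-\hat v+\hat v^2/2}}\xrightarrow{d}\mathcal N(0,1).$$

For RW one has $\hat v=0$, and this is the studentised statistic of [1, Corollary 3], now with both sequences chosen from the data. The resulting intervals need no information on $s$. Their validity is pointwise in $F$, whereas the sets of [20] are uniformly valid.

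### 2.3 Examples

**Burr and generalized Pareto distributions.** For the Burr distribution, $U(1/u)=(u^{-r}-1)^{\gamma/r}$. Thus (1) holds with $\beta=1$, $s=2r$ and

$$h(u)=-\frac\gamma r\big(u^r+\log(1-u^r)\big)\sim\frac{\gamma}{2r}u^{2r}.\tag{6}$$

Up to scale, the generalized Pareto distribution is the case $r=\gamma$.

**Fréchet distribution.** Here $r=1$, $\beta=1/2$ and $h(u)\sim5\gamma u^2/24$, so again $s=2r$.

All these distributions satisfy the assumptions of Proposition 1. Table 1 gives the resulting exponents.

| $\rho$ | $-1/8$ | $-1/4$ | $-1/2$ | $-1$ | $-2$ |
|---|---|---|---|---|---|
| Weissman estimator, best $k$ | 1/10 | 1/6 | 1/4 | 1/3 | 2/5 |
| Flattest path $\hat q_n^{\,\flat}$ | 1/6 | 1/4 | 1/3 | 2/5 | 4/9 |
| Estimator $-\hat x$ of $\rho$ | 1/12 | 1/8 | 1/6 | 1/5 | 2/9 |

Table 1: Exponent of $1/n$ in the rate of convergence when $s=2r$, ignoring logarithmic factors.

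### 2.4 Implementation

All Hill estimates are obtained from one cumulative sum of the sorted log-observations. For each $x$, all the values $S(x,m)$ are then computed in $O(n/\log n)$ operations, so (4) costs $O(n^{3/2})$ operations. The rule involves no critical value, variance estimate or pilot estimator. The bounds (3) do not depend on $F$ and, by Theorem 1(ii), they are inactive with probability tending to one.

## 3 Comparison with the bisection algorithm

Algorithms 1 and 2 of [1] do not minimise the variance exactly. Each of $T$ independent trees draws a left end uniformly in a search range $[a^{(0)},c^{(0)}]$, and then a right end uniformly between the left end and $c^{(0)}$. It repeatedly keeps the half of this interval on which the series has the smaller variance. The selected value $k_n^\dagger$ is the median of the $T$ outputs. It turns out that the data cannot affect its order of magnitude.

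**Proposition 2.** *Let $T$ be fixed, $c^{(0)}\to\infty$ and $a^{(0)}=o(c^{(0)})$. Whatever the input series,*

$$\limsup_{n\to\infty}\ \mathbb P\big(k_n^\dagger/c^{(0)}\notin[0.46,\,0.84]\big)\le2e^{-0.0032\,T}.$$

With the settings $c^{(0)}=3n/4$ and $T=10^4$ of [1], the selected value lies between $0.345n$ and $0.63n$, outside an event of asymptotic probability below $10^{-13}$. It is therefore not an intermediate sequence. This agrees with the actuarial illustration of [1, Table 2], where the values selected for eight different estimators all lie between $0.47n$ and $0.57n$.

**Corollary 2.** *Let $F$ be a Burr distribution and assume (2). Let $a^{(0)}$ and $T$ be fixed, $c^{(0)}=\lfloor3n/4\rfloor$, and let $\hat\rho_n$ satisfy $(\hat\rho_n-\rho)\log\log n\xrightarrow{\mathbb P}0$. There is $c>0$ such that, with asymptotic probability at least $1-2e^{-0.0032\,T}$,*

- *the RW estimator $\hat q(-\hat\rho_n,k_n^\dagger)$ is at most $(1-c)\,q(\alpha_n)$;*
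- *the Weissman estimator computed at $k_n^\dagger$ is at least $n^c\,q(\alpha_n)$.*

This does not conflict with the asymptotic results of [1], which concern intermediate sequences. The proof also shows that the logarithmic error of RW stays bounded in this regime, while that of the Weissman estimator diverges. This may partly explain the large gap between the two in the simulations of [1].

## 4 Conclusion

Under (1) and (2), the smallest variance criterion is enough to select both sequences of the refined Weissman estimator at the best rate, provided that it is minimised exactly over windows $[m,2m)$. The second-order parameter is then estimated as a by-product.

Our results are asymptotic and pointwise in $F$, and we have not studied finite sample performance. The regular variation of $h$ is what prevents a large bias from looking flat. Distributions outside (1), such as the NHW family of [1], are not covered.

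## Appendix: proofs

The scheme of the proof, in which the criterion is bounded from below separately by the bias and by the noise, is familiar from the analysis of the quasi-optimality rule in inverse problems [2]. The additional difficulty here is that $x$ changes both the trend and the noise.

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. Put

$$\ell_n=\log\log n,\qquad\varepsilon_n=(\log n)^{-\eta},\qquad\eta=\min\{1/3,\ r/2,\ (s-r)/2\}.$$

Let $K=1$ for RW and $K=L$ for WRW, so that $|B(m)|\asymp K|h(m/n)|$ with $L=L_m$. The defect of cancellation is measured by

$$\Delta(x,L)=L\big(w\tau^r+1-w-p(r,L)\big),$$

where $w$ and $\tau$ are evaluated at $(x,L)$. Note that $\Delta(r,L)=0$. By (2), $L_k\in[\sqrt{\log n},a\log n]$ whenever $e^{\sqrt{\log n}}\le k\le n$.

**Lemma 1.** *The following hold uniformly in $x\in[1/\Lambda_n,\Lambda_n]$ and $L,L'\in[\sqrt{\log n},a\log n]$ with $|L-L'|\le1$.*

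(i) *$w\ge1$, $L^{-\Lambda_n}\le\tau\le1/2$, and $\tau$ is non-increasing in $L$. For RW, $\tau\to0$.*

(ii) *Replacing $L$ by $L'$ multiplies each of $w,\tau,\Delta$ by $1+O((\log n)^{-2/5})$.*

(iii) *If $\Delta(x,L)=o(K)$, then $w(x,L)\sim w(r,L)$, $\tau(x,L)\sim\tau(r,L)$ and $|x-r|\le C|\Delta|/K$.*

(iv) *If $|x-r|\le1/\log n$, then $c\le\partial_x\Delta\le C\log n$.*

**Proof.** Direct computation gives

$$1/L\le p\le(1+\Lambda_n)/L,\qquad-1/L\le\partial_L\log p\le0,\qquad\partial_xp=O(\Lambda_n^2/L).$$

Since $\Lambda_n=o(\log L)$, this yields (i), as well as (ii) for $w$ and $\tau$.

For RW, write $\Delta=(1+1/r)(1-e^{-rL})(e^{\psi}-1)$ with $\psi(L)=r\log(\tau(x,L)/\tau(r,L))$. One has

$$x^2\,\partial_x\log\tau=\log L-\log(1+1/x)-\frac1{1+x}+O(1/L).$$

Integrating from $r$ to $x$ gives

$$\psi(L)=(1-r/x)(1+o(1))\log L,\qquad\psi(L')-\psi(L)=O(|1-r/x|/L).\tag{7}$$

The last quantity is $O(\Lambda_n/L)\min(1,|\psi|)$. Since $e^\psi\min(1,|\psi|)\le2|e^\psi-1|$, statement (ii) follows for $\Delta$. Under the assumption of (iii) or (iv), one has $\psi\to0$, and both statements follow from the last two displays.

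For WRW, $\Delta=L(1-2^{-r})(w(r,L)-w(x,L))$ and $w=(1-p)w_0$, where $w_0(x)=1/(1-2^{-x})$. Since $|w_0/w_0'|\le2^{\Lambda_n+1}$, we get $\partial_xw=w_0'(x)(1+O((\log n)^{-2/5}))$. Hence

$$\Delta=L(1-2^{-r})\big(w_0(r)-w_0(x)\big)\big(1+O((\log n)^{-2/5})\big).$$

As $w_0'<0$, statements (ii)–(iv) follow. ■

We may write $X_{n-i+1,n}=U(1/\xi_i)$, where $\xi_1<\dots<\xi_n$ are uniform order statistics and $\xi_{n+1}=1$. By Rényi's representation, the variables $E_i=i\log(\xi_{i+1}/\xi_i)$ are i.i.d. standard exponential. Extend them to an infinite i.i.d. sequence and put $M_i=i^{-1}\sum_{j\le i}(E_j-1)$. Consider the event

$$\Omega_n=\big\{|n\xi_i-i|\le\ell_n\sqrt i,\ \ |M_i|\le\ell_n/\sqrt i,\ \ E_i\le2\log n\ \text{ for all } i\le n\big\}.$$

The law of the iterated logarithm, the representation of $(\xi_i)$ as ratios of exponential partial sums, and a union bound show that $\mathbb P(\Omega_n)\to1$.

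For a real $x$ and an integer $m$ in the range (3), the symbols $w,\tau,\Delta,K$ now refer to their values at $(x,L_m)$. We also set

$$\sigma=\sigma(x,m),\quad B=B(m),\quad m'=\tau m,\quad v=1-\frac1w,\quad D=\frac{\beta\gamma}{1+r}\,\Delta\,(m/n)^r,$$

and $k'=\lfloor\tau(x,L_k)k\rfloor$ for $m\le k<2m$. By Lemma 1, $m'\ge2e^{\sqrt{\log n}/2}$ and $k'/m'=k/m+O(\varepsilon_n)$. Since $m/n\le1/\log n$, regular variation gives

$$|h(m/n)|\le\varepsilon_n(m/n)^r.\tag{8}$$

**Lemma 2.** *Assume (1) and (2). On $\Omega_n$, uniformly in the range (3) and in $m\le k<2m$,*

$$\log\frac{\hat q(x,k)}{q(\alpha_n)}=\gamma\sigma\sqrt{m'}\,(M_{k'}-vM_{2k'})+D\Big(\frac{k'}{m'}\Big)^r+B\Big(\frac{k'}{m'}\Big)^s+O\big(\varepsilon_n(\sigma+|D|)\big)+o(|B|).$$

**Proof.** Let $\hat\gamma$ denote the slope used in $\hat q(x,k)$. From (1),

$$\log\frac{\hat q(x,k)}{q(\alpha_n)}=L_k(\hat\gamma-\gamma)-\gamma\log\frac{n\xi_{k+1}}k-g(\xi_{k+1})+g(\alpha_n),\tag{9}$$

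$$\mathrm H(i)-\gamma=\gamma M_i+g(\xi_{i+1})-\frac1i\sum_{j\le i}g(\xi_j).\tag{10}$$

Let $i$ range between $e^{\sqrt{\log n}/2}$ and any given sequence that is $o(n)$. On $\Omega_n$,

$$\xi_{i+1}^r=\Big(\frac in\Big)^r\Big(1+O\Big(\frac{\ell_n}{\sqrt i}\Big)\Big),\qquad\frac1i\sum_{j\le i}\xi_j^r=\Big(\frac in\Big)^r\Big(\frac1{1+r}+O\Big(\frac{\ell_n}{\sqrt i}\Big)\Big).$$

Indeed, the terms $j\le4\ell_n^2$ have relative contribution $O(\ell_n^2/i)$, and the others equal $(j/n)^r(1+O(\ell_n/\sqrt j))$. Moreover, $h(uy)/h(u)\to y^s$ as $u\to0$, uniformly in $y\in(0,2]$, by [3, Theorem 1.5.2]. Therefore

$$\mathrm H(i)-\gamma=\gamma M_i+\frac{\beta\gamma}{1+r}\Big(\frac in\Big)^r+\Big(\frac s{1+s}+o(1)\Big)h(i/n)+O\Big(\Big(\frac in\Big)^r\frac{\ell_n}{\sqrt i}\Big).\tag{11}$$

For $i\le2n/\log n$, the last term is $O(\varepsilon_n/\sqrt i)$, and it contributes $O(\varepsilon_n\sigma)$ to (9). In the same way, since $\alpha_n=(k/n)e^{-L_k}$, the last three terms of (9) add up to

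$$-\frac{\beta\gamma}r\Big(\frac kn\Big)^r(1-e^{-rL_k})-(1+o(1))h(k/n)+O(\ell_n/\sqrt k),$$

and $\ell_n/\sqrt k=O(\varepsilon_n\sigma)$. Three groups of terms remain.

*Terms in $M$.* By Lemma 1(ii), replacing $L_k$ by $L_m$ in their coefficients costs $O((\log n)^{-2/5}\ell_n\sigma)$. For WRW, replacing $M_k$ by $M_{2k'}$ costs $O(wL_m(\log n)/m)$. Both errors are $O(\varepsilon_n\sigma)$.

*Powers of order $r$.* Up to a rounding error $O(wL_m/m')=O(\varepsilon_n\sigma)$, their sum is

$$\frac{\beta\gamma}{1+r}\,\Delta(x,L_k)\,(k/n)^r=D(k'/m')^r+O(\varepsilon_n|D|),$$

again by Lemma 1(ii).

*Terms in $h$.* For RW, $\tau\to0$ and $|h(u)|/u^r$ is regularly varying with positive index, so $h(k'/n)=o(\tau^r|h(m/n)|)$. Besides, $L_m\tau^r\le|\Delta|+C$. For WRW, $w=w_0(r)+o(1)+O(|\Delta|/L_m)$. In both cases the sum is

$$B(k'/m')^s+o(|B|)+O(|\Delta\,h(m/n)|),$$

and the last term is $O(\varepsilon_n|D|)$ by (8). ■

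The next lemma shows that a trend of order $r$ can rarely offset the noise. Let $I_l$ be the set of integers in $[2^{l/3},2^{(l+1)/3})$, and define

$$R_l(v)^2=\min_{\theta_0,\theta_1\in\mathbb R}\ \sum_{i\in I_l}(M_i-vM_{2i}-\theta_0-\theta_1i^r)^2,\qquad R_l=\min_{0\le v\le1}R_l(v).$$

**Lemma 3.** *For every integer $\nu\ge2$, there is $C_\nu$ such that $\mathbb P(R_l\le\epsilon)\le C_\nu\epsilon^\nu$ for all large $l$ and all $\epsilon\in(0,1)$.*

**Proof.** Put $N=2^{l/3}$ and cut $[1,2^{1/3})$ into $\nu+4$ equal intervals $A_j$. The linear map sending $(y_i)_{i\in I_l}$ to $(N^{-1/2}\sum_{i/N\in A_j}y_i)_j$ has norm at most one. Let $Y$ be the image of $(M_i-vM_{2i})_i$. Let $Y'$ be the orthogonal projection of $Y$ on a deterministic subspace of dimension $\nu+2$ that is orthogonal to the images of $(1)_i$ and $(i^r)_i$. Then $\|Y'\|\le R_l(v)$.

Since $\mathrm{Cov}(M_i,M_j)=1/\max(i,j)$, the covariance matrix of $Y$ converges, uniformly in $v\in[0,1]$, to that of the variables

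$$\int_{A_j}\Big(\frac{W(t)}t-v\frac{W(2t)}{2t}\Big)dt.$$

A non-trivial linear combination of these variables has the form $\int\varphi(t) W(t)\,dt$, with $\varphi$ non-zero on some $A_j$. It therefore has positive variance. By compactness in $v$, the eigenvalues of the covariance matrix of $Y'$ are bounded away from zero for large $l$.

The vector $Y'$ is an affine image of independent exponential variables, so its distribution is log-concave. A log-concave density with identity covariance is bounded by a constant depending only on the dimension [18, Theorem 5.14]. Hence $\mathbb P(R_l(v)\le2\epsilon)\le C\epsilon^{\nu+2}$, uniformly in $v$.

Finally, $R_l(\cdot)$ is Lipschitz with constant $\Gamma=(\sum_{i\in I_l}M_{2i}^2)^{1/2}$. Since $\mathbb E|M_i|^\nu\le Ci^{-\nu/2}$, one has $\mathbb E\,\Gamma^\nu\le C$. A net of mesh $\epsilon^2$ in $[0,1]$ gives

$$\mathbb P(R_l\le\epsilon)\le\mathbb P(\Gamma>1/\epsilon)+C\epsilon^{-2}\epsilon^{\nu+2}\le C_\nu\epsilon^\nu.\qquad■$$

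**Proof of Theorem 1.** Put $m_n'=\tau(r,L_{m_n})m_n$, so that $\delta_n\asymp(\log n)/\sqrt{m_n'}$. Consider the $O(\log n)$ indices $l$ such that $e^{\sqrt{\log n}/2}\le2^{l/3}\le n$. Lemma 3 and a union bound, first with $\nu>4/\eta$ and then with $\nu=2$, give

$$\mathbb P\big(\min_lR_l\ge\varepsilon_n^{1/4}\big)\to1,\qquad\max_l\frac1{R_l\,(1+|l-3\log_2m_n'|)}=O_P(1).\tag{12}$$

We work on the intersection of $\Omega_n$ with the event in (12). For each candidate, set

$$V=wL_m\Big((m')^{-1/2}+\max_{m'/2\le i\le n}|M_i|\Big),$$

so that $\sigma\le V\le C\ell_n\sigma$. The sequence $(M_i)$ is a reversed martingale, and Doob's inequality gives $\mathbb E\sup_{i\ge j}M_i^2\le4/j$. Thus, for any random candidate,

$$w=O_P(1)\ \text{ and }\ m_n'/m'=O_P(1)\quad\Longrightarrow\quad V=O_P(\delta_n).\tag{13}$$

*Step 1: the criterion controls the bias.* The functions $1,t^r,t^s$ are linearly independent on $[1,2]$. The empirical standard deviation of $D(k'/m')^r+B(k'/m')^s$ is therefore at least $c(|D|+|B|)$. By Lemma 2, every candidate satisfies

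$$|D|+|B|\le C(S+V).\tag{14}$$

*Step 2: the criterion controls the noise.* As $k$ goes from $m$ to $2m-1$, the quantity $\tau(x,L_k)k$ goes from $m'$ to $(2+o(1))m'$. By Lemma 1(i), its increments are at most $\tau$. Each integer of $[m',1.9m']$ is thus equal to $k'$ for at least $\lfloor1/\tau\rfloor\ge1/(2\tau)$ values of $k$. Since $2^{2/3}<1.9$, this interval contains a block $I_l$.

It follows that the sum of the first two terms in Lemma 2 has empirical standard deviation at least $\gamma\sigma R_l/\sqrt2$. Hence

$$R_l\,\sigma\le C\big(S+|B|+\varepsilon_n(\sigma+|D|)\big).$$

By (14), $|D|\le C(S+\ell_n\sigma)$, and by (12), $\varepsilon_n\ell_n=o(R_l)$. Every candidate therefore satisfies

$$R_l\,\sigma\le C(S+|B|).\tag{15}$$

*Step 3: one good candidate.* Take $m=m_n$ and the grid point $x$ closest to $r$. Lemma 1(iv) gives $\Delta=O(n^{-1/2}\log n)$, so $D=o(\delta_n)$. Lemma 1(iii) and (13) give $V=O_P(\delta_n)$. By Lemma 2, this candidate has $S=O_P(\delta_n)$.

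From now on, all quantities refer to the selected candidate. By minimality, it also satisfies $S=O_P(\delta_n)$.

*Step 4: $m$ is not too large.* If $m\le m_n$, then $|B|\le C\delta_n$ by regular variation. On the event $\{m>m_n\}$, one has $|B|\ge c\delta_n$, so $S=O_P(|B|)$. On this event, (15) and (14) successively give

$$\sigma=O_P(\varepsilon_n^{-1/4}|B|),\qquad D=O_P(\varepsilon_n^{-1/2}|B|).$$

By (8), $\Delta/K=O_P(\varepsilon_n^{1/2})$. Since $L_m\asymp\log n$, Lemma 1(iii) shows that the conditions of (13) hold on this event, and (14) gives $B=O_P(\delta_n)$. Thus $B=O_P(\delta_n)$ in all cases, and $m=O_P(m_n)$ by regular variation.

*Step 5: $m'$ is not too small.* Now (15) gives $R_l\sigma=O_P(\delta_n)$. Since $\sigma\ge(m')^{-1/2}$ and $R_l\ge\varepsilon_n^{1/4}$, we have $m\ge m'\ge n^c$ with probability tending to one. Then $L_m\asymp\log n$, and the second part of (12) yields

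$$w\sqrt{m_n'/m'}=O_P\big(1+|\log(m'/m_n')|\big).$$

As $w\ge1$, this implies $m_n'/m'=O_P(1)$. For RW, $w=1$. For WRW, $m'/m_n'=m/m_n=O_P(1)$, so the same display gives $w=O_P(1)$. By (13) and (14), $V$, $D$ and $B$ are all $O_P(\delta_n)$. Lemma 2 proves (i).

*Step 6: proof of (ii).* Since $m\ge m'$ and $m_n'=m_nn^{o(1)}$, the bound on $D$ gives

$$\Delta=O_P\big(n^{-(s-r)/(1+2s)+o(1)}\big)=o_P(1).$$

By Lemma 1(iii), $\tau$ is of the same order as $\tau(r,L_{m_n})$, so $m_n/m=O_P(1)$. Using the bound on $D$ again,

$$\Delta=O_P\big(\delta_n(n/m_n)^r\big).\tag{16}$$

As $\delta_n\asymp K|h(m_n/n)|$, Lemma 1(iii) gives the bound on $\hat x-r$.

*Step 7: proof of (iii).* Apply Lemma 2 with $x=r$ and $m=k=k_n$, so that $D=0$. One has $|B|\ge c\delta_n$ if $k_n\ge m_n$, and $\sigma\ge c\delta_n$ otherwise. By the central limit theorem, every subsequential limit in distribution of

$$\frac{\log(\hat q(r,k_n)/q(\alpha_n))}{\sigma+|B|}$$

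has the form $t\zeta\pm(1-t)$, with $t\in[0,1]$ and $\zeta$ a non-degenerate Gaussian variable. No such limit has an atom at zero, which proves (iii). ■

**Proof of Proposition 1.** Put $y_n=(\log n)/(1+2s)$ and $e_n=\epsilon s\,e^{-sy_n}$. Define $F_n$ by $Q_n(y)=Q(y)+e_n(y-y_n)_+$. It satisfies (1) with tail-index $\gamma+e_n$ and

$$|h_n(u)-h(u)|=e_n\log_+(ue^{y_n})\le\epsilon u^s.$$

The logarithms of the target quantiles under $F_n$ and $F$ differ by $e_n(\log(1/\alpha_n)-y_n)\asymp n^{-s/(1+2s)}\log n$.

The two distributions of $\log X$ coincide below $Q(y_n)$. At a point $Q_n(y)=Q(y')$ with $y>y_n$, the ratio of the hazard rate under $F$ to that under $F_n$ is $\chi(y)=(Q'(y)+e_n)/Q'(y')$. This ratio is bounded away from zero and infinity. Since $0\le y'-y\le Ce_n(y-y_n)$, it equals $1+O(e_n(1+y-y_n))$. The Kullback-Leibler divergence is therefore

$$\mathrm{KL}(F_n\,\|\,F)=\int_{y_n}^\infty(\chi(y)-1-\log\chi(y))\,e^{-y}dy\le Ce_n^2e^{-y_n}=O(1/n).$$

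The divergence between the $n$-samples is bounded, so events whose probability vanishes under $F$ also have vanishing probability under $F_n$. Any $o_P$ or $O_P$ bound on the distance to the quantile of $F$ thus transfers from $F$ to $F_n$. Both assertions follow, the second by Theorem 1(i). ■

**Proof of Theorem 2.** Define

$$b^{(n)}(x)=\frac{\beta\,\Delta(x,L_{m_n})}{(1+r)\,\delta_n}\Big(\frac{m_n}n\Big)^r,\qquad G_n(t)=\sqrt{m_n'}\,\big(M_{\lfloor m_n't\rfloor}-v_0M_{2\lfloor m_n't\rfloor}\big)+\lambda_nt^s.$$

By Donsker's theorem, $G_n$ converges in distribution to $G$, locally uniformly on $(0,\infty)$. If $b^{(n)}(x)$ is bounded, then $\Delta=o(1)$. Lemmas 1 and 2, together with asymptotic equicontinuity, give

$$\frac1{\gamma\delta_n}\log\frac{\hat q(x,k)}{q(\alpha_n)}=G_n(k/m_n)+b^{(n)}(x)\,(k/m_n)^r+o_P(1),\tag{17}$$

uniformly over bounded values of $b^{(n)}(x)$ and $\log(k/m_n)$.

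One has $b^{(n)}(r)=0$. By Lemma 1(iv), on $|x-r|\le1/\log n$ the function $b^{(n)}$ is monotone, with a derivative of size $n^{(s-r)/(1+2s)+o(1)}$. This exponent lies in $(0,1/2)$, so the values of $b^{(n)}$ on the grid become dense in every compact interval.

The variables $\hat\jmath=\log_2(\hat m/m_n)$ and $\hat b=b^{(n)}(\hat x)$ are tight, by Theorem 1(ii), (16) and Lemma 1(ii). Let $(G,J,b)$ be any subsequential limit in distribution of $(G_n,\hat\jmath,\hat b)$. By (17) and the minimality in (4),

$$\mathrm{sd}_J(G(t)+bt^r)\le S_j\quad\text{for all } j\in\mathbb Z,\ \text{almost surely}.$$

Hence $J$ minimises $j\mapsto S_j$, and $b=b_J$.

It remains to exclude ties. Let $i<j$, and let $\varphi\ne0$ be a smooth function with compact support in $(2^i,2^{i+1})$. Write $W=\zeta\varphi+W^\perp$, where $\zeta$ is a non-degenerate Gaussian variable independent of $W^\perp$. Given $W^\perp$, the variable $S_j$ is constant, while $S_i^2$ is a polynomial of degree two in $\zeta$. Thus $\mathbb P(S_i=S_j)=0$. The limit is identified, and (17) concludes the proof. ■

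**Proof of Corollary 1.** It suffices to argue along subsequences on which $\lambda_n$ converges. Passing from $L_{\hat m}$ to $L_{\tilde k}$ takes $O(\ell_n)$ steps of length at most one. By Lemma 1(ii), this multiplies $w$, $\tau$ and $\Delta$ by $1+o(1)$. At $(x,m)=(\hat x,\tilde k)$ we therefore have

$$\hat\sigma=2^{-\hat\jmath/2}\sqrt{z_n}\,\delta_n(1+o_P(1)),\qquad|D|+|B|=O_P(\delta_n),\qquad\hat v\xrightarrow{\mathbb P}v_0.$$

Put $i_{j,n}=\lfloor2^jm_n'/z_n\rfloor$ and $\zeta_{j,n}=\sqrt{i_{j,n}}\,(M_{i_{j,n}}-v_0M_{2i_{j,n}})$. Lemma 2, the tightness of $\hat\jmath$ and asymptotic equicontinuity give

$$\log\frac{\hat q(\hat x,\tilde k)}{q(\alpha_n)}=\gamma\hat\sigma\,\big(\zeta_{\hat\jmath,n}+o_P(1)\big).$$

For fixed $j$, $\zeta_{j,n}$ converges in distribution to $\mathcal N(0,1-v_0+v_0^2/2)$. It depends only on the first $o(m_n')$ variables $E_i-1$, whose contribution to $G_n$ is $o_P(1)$ on compact sets. Its limit is thus independent of $G$, and hence of $J$, which is a function of $G$. Summing over the values of $\hat\jmath$ shows that $\zeta_{\hat\jmath,n}$ has the same Gaussian limit. Finally, $\mathrm H(\tilde k)\xrightarrow{\mathbb P}\gamma$ by (11). ■

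**Proof of Proposition 2.** Each tree returns a point of its initial interval. After division by $c^{(0)}$, the two ends of this interval converge in distribution to $1-U_1$ and $1-U_1U_2$, where $U_1,U_2$ are independent standard uniform variables. Now

$$\mathbb P(1-U_1<0.46)=0.46,\qquad\mathbb P(1-U_1U_2>0.84)=0.16\,(1-\log0.16)<0.46.$$

If $k_n^\dagger/c^{(0)}\notin[0.46,0.84]$, then at least half of the rescaled left ends are below $0.46$, or at least half of the rescaled right ends are above $0.84$. By Hoeffding's inequality, each event has asymptotic probability at most $\exp(-2T(0.04)^2)$. ■

**Proof of Corollary 2.** In view of Proposition 2, it suffices to argue uniformly in $k/n\in[0.34,0.63]$. For RW with $x=-\hat\rho_n$, (7) gives $L_k\tau^r\xrightarrow{\mathbb P}(1+r)/r$. Then (11) yields

$$L_k(\mathrm H(k')-\gamma)=\frac\gamma r\,(k/n)^r+o_P(1).$$

For the Burr distribution, (1) holds on $(0,1)$ with $g$ continuous and strictly increasing. By (9), the logarithmic error of RW is $-h(k/n)+o_P(1)$, and $h(k/n)\ge h(0.34)>0$ by (6).

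For the Weissman estimator, (10) gives

$$\mathrm H(k)-\gamma\ge\gamma M_k+\tfrac12\big(g(\xi_{k+1})-g(\xi_{\lceil k/2\rceil})\big)\ge c$$

with probability tending to one. Since $L_k\ge\log(0.34n)$ and the other terms of (9) are $O_P(1)$, the result follows. ■
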